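# Tight Bounds in the Number of Goods for Computing Approximate Fisher Equilibrium in Economies with Convex Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many aggregate demand queries are needed to price $m$ goods so that no demand exceeds $1+\epsilon$ times the supply, when aggregate demand is convex in the prices. For fixed $\epsilon>0$ and utilities homogeneous of degree one, the answer is $\Theta(\log m/\log\log m)$. A deterministic distributed algorithm attains this bound. The lower bound holds for Leontief markets, against randomized algorithms that receive exact answers. For general convex demand, where budgets need not be exhausted and queried prices need not be normalized, the answer is $\Theta(\log m)$.

## 1 Introduction

A Fisher market has $m$ divisible goods and a set of agents who spend fixed budgets on them. An auctioneer who does not know the utilities can post prices, observe the total demand, and post new prices. We ask how many rounds it takes to find prices, summing to the money in the market, at which every demand is at most $1+\epsilon$ times the supply.

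Fleischer, Khandekar and Saberi [9] showed that $O(m\epsilon^{-2}\log m)$ rounds suffice when aggregate demand is convex in the prices (see also [8]). Their examples are Leontief and Cobb-Douglas markets.

More is now known about Leontief markets. Cheung, Cole and Devanur [4] analyzed tâtonnement in them as a descent method. Leontief demand is also the gradient of the log-optimal portfolio objective, so Cover's iteration [7] applies. The log-convexity analysis of such iterations [6, 15] gives $O(\epsilon^{-1}\log m)$ rounds; see [5] for a recent account.

Lower bounds are known for neighboring problems. Aguirre and Ostrovskii [1] treat deterministic methods for the larger class of entropy-smooth functions, with a bound that does not grow with the dimension. Tsuchiya [14] gives a query lower bound for zero-sum games that is tight at constant accuracy. For Leontief markets at constant accuracy, we know of no earlier algorithm with $o(\log m)$ rounds, and of no earlier lower bound that grows with $m$.

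In this paper we determine the dependence on $m$.

- For convex demand from homogeneous utilities and fixed $\epsilon$, we give an algorithm with $(1+1/\epsilon+o(1))\ln m/\ln\ln m$ rounds (Theorem 3.1).
- On Leontief markets and for every fixed $\epsilon$, randomized algorithms need $\Omega(\log m/\log\log m)$ rounds, and deterministic ones need $(1-o(1))\ln m/\ln\ln m$ (Theorems 4.1 and 4.2).
- In either of these classes, the best ratio of demand to supply that can be guaranteed with a fixed number $k$ of rounds is $\Theta(m^{1/(k+1)})$.
- Without homogeneity, the number of rounds for fixed $\epsilon$ is $\Theta(\log m)$ (Theorem 5.1). Here the algorithm posts prices that sum to slightly less than the total budget, and the hard markets leave money unspent.

Our algorithm rests on a dichotomy. In each round, either a bounded potential rises, or the overdemanded goods carry so little weight that their weights can be multiplied by almost $\log m$. The lower bound hides expensive goods among many cheaper ones whose demand curves look the same at low prices.

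## 2 Problem Definition

This section fixes the model and collects the properties of demand that we use.

There are $m\ge3$ goods, each in unit supply. Agent $i$ has a budget $c_i>0$, with $\sum_i c_i=1$, and a utility function $u_i$. Prices are positive, and $|\pi|=\sum_j\pi_j$. At prices $\pi$, agent $i$ demands an optimal affordable bundle $x_i(\pi)$, with ties broken by a fixed rule. The aggregate demand is $x(\pi)=\sum_i x_i(\pi)$, with components $x^j(\pi)$. Thus $\pi\cdot x(\pi)\le1$.

As in [9], the first two assumptions below always hold. A market that also satisfies the third is called *homogeneous*.

- **Monotonicity.** Every $u_i$ is nondecreasing.
- **Convexity.** Every $x^j$ is convex on the positive orthant.
- **Homogeneity.** Every $u_i$ is nonnegative, not identically zero, and satisfies $u_i(ty)=tu_i(y)$ for $t\ge0$.

A *Leontief agent with bundle* $a\ge0$, $a\neq0$, has utility $\min_{j:a_j>0}y_j/a_j$. With budget $c$, she demands $ca/(a\cdot\pi)$. Markets of such agents satisfy all three assumptions.

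Write $D=1+\epsilon>1$. A *$D$-equilibrium* is a price vector with

$$|\pi|=1,\qquad x^j(\pi)\le D\quad\text{for all } j\in[m].$$

An algorithm knows $m$ and $D$. It learns about the market only by calling an oracle that returns $x(\pi)$ exactly. Computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every market in the class considered. We put

$$\Lambda=\ln(D\ln m).$$

**Lemma 2.1** *If $\pi\le q$, then $x(q)\le x(\pi)$.*

Proof. The function $t\mapsto x^j(\pi+t(q-\pi))$ is convex on $[0,\infty)$ and at most $1/\pi_j$. Hence it is nonincreasing. ∎

The next lemma concerns the usual Eisenberg–Gale dual potential $F(\pi)=-\sum_i c_i\ln u_i(x_i(\pi))$.

**Lemma 2.2** *In a homogeneous market, $\pi\cdot x(\pi)=1$, $F(t\pi)=F(\pi)+\ln t$, $x(t\pi)=x(\pi)/t$, and*

$$(q-\pi)\cdot x(q)\le F(q)-F(\pi)\le\ln(q\cdot x(\pi)).\tag{1}$$

*Moreover, if $x^j(\pi^r)\le y_r$ with $y_r>0$ for $r=1,\dots,T$, then*

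$$x^j\Big(\frac1T\sum_r\pi^r\Big)\le\frac{T}{\sum_r1/y_r}.\tag{2}$$

Proof. Optimal utilities are positive and scale with the budget set, which gives the first two identities. At prices $q$, agent $i$ can afford $c_ix_i(\pi)/(q\cdot x_i(\pi))$. By this and Jensen's inequality,

$$F(q)-F(\pi)\le\sum_i c_i\ln\frac{q\cdot x_i(\pi)}{c_i}\le\ln(q\cdot x(\pi))\le(q-\pi)\cdot x(\pi).$$

Exchanging $q$ and $\pi$ gives the left side of (1). Convexity makes $x$ continuous, so these bounds show that $x=\nabla F$. Therefore $x(t\pi)=x(\pi)/t$.

For (2), let $Y=\sum_r1/y_r$. Each point $y_r\pi^r$ has $x^j\le1$. So does their convex combination with weights $1/(Yy_r)$, which is $\sum_r\pi^r/Y$. Rescaling gives (2). ∎

In particular, in a homogeneous market we may assume that all calls have $|\pi|=1$.

## 3 A Distributed Algorithm for Homogeneous Markets

In this section we give an algorithm that makes a sublogarithmic number of calls.

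Its first phase is a damped form of Cover's iteration [7], analyzed as in [6, 15]. Its second phase reweights the goods as in boosting [10]. The new ingredient is a base price vector $b$ whose potential pays for the rounds in which overdemanded goods carry much weight.

The algorithm appears in Figure 1. The seller of a good needs only its demand and the normalizing sums. The parameters are

$$\delta=\frac1\Lambda,\qquad \lambda=1+\delta D,\qquad \beta=\delta^5D\ln m,\qquad k_0=\lfloor\delta^2\ln m\rfloor,$$

$$N=\frac{(1+2\delta)\ln m}{\ln\beta},\qquad T=\Big\lceil\frac{ND}{D-(1+\delta)\lambda}\Big\rceil.$$

**Theorem 3.1** *Fix $D_0>1$. For all sufficiently large $m$ and all $D\ge D_0$, the algorithm in Figure 1 finds a $D$-equilibrium of any homogeneous market with at most*

$$\Big(\frac{D}{D-1}+o(1)\Big)\frac{\ln m}{\ln(D\ln m)}+1$$

*calls. The $o(1)$ term tends to zero as $m\to\infty$, uniformly in $D\ge D_0$.*

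> 1. Let $p^0_j=1/m$. For $r=0,\dots,k_0-1$, set $p^{r+1}_j=p^r_j(1+x^j(p^r))/2$ for every $j$.
> 2. Let $b$ be the average of $p^0,\dots,p^{k_0}$, and let $w_j=1$ for every $j$.
> 3. For $r=1,\dots,T$:
>
>    (a) Let $\hat w=w/|w|$ and post $\pi^r=b+\delta\hat w$.
>
>    (b) Let $V=\{j:x^j(\pi^r)>\lambda\}$. Let $\hat w_V$ equal $\hat w$ on $V$ and zero elsewhere, and let $v_r=|\hat w_V|$.
>
>    (c) Set $b\leftarrow(b+\delta\hat w_V)/(1+\delta v_r)$.
>
>    (d) Set $w_j\leftarrow\beta w_j$ for every $j\in V$.
> 4. Output $\tilde\pi=\sum_r\pi^r/((1+\delta)T)$.

Figure 1. Algorithm for homogeneous markets

We take $m$ large enough that $\delta\le1$, $\beta>1$ and $(1+\delta)\lambda<D$. The proof uses one lemma for each phase.

**Lemma 3.2** *For any choice of $k_0\ge0$, the vector $b$ in step 2 is a $2m^{1/(k_0+1)}$-equilibrium.*

Proof. Define $p^{k_0+1}$ by the same update, for the analysis only. Every $p^r$ sums to one because budgets are exhausted. With $y_r=1+x^j(p^r)$, we have

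$$\prod_{r=0}^{k_0}\frac{y_r}{2}=mp_j^{k_0+1}\le m.$$

Now apply (2) and bound the harmonic mean by the geometric mean. ∎

**Lemma 3.3** *Each good belongs to $V$ in at most $N$ iterations of step 3.*

Proof. In iteration $r$, let $q=b+\delta\hat w_V$. Since $q\le\pi^r$, Lemma 2.1 gives $x^j(q)>\lambda$ for $j\in V$. By (1), $F(q)-F(b)\ge\delta\lambda v_r$. Normalizing $q$ lowers $F$ by $\ln(1+\delta v_r)\le\delta v_r$. So step (3c) raises $F(b)$ by at least $\delta^2Dv_r$.

The vector $b$ always sums to one. By (1) and Lemma 3.2, the total rise of $F(b)$ is at most

$$\ln2+\frac{\ln m}{k_0+1}\le\frac2{\delta^2}.$$

Hence $\sum_rv_r\le2/(\delta^4D)$, and the final weights satisfy

$$|w|=m\prod_r(1+(\beta-1)v_r)\le m\exp\Big(\beta\sum_rv_r\Big)\le m^{1+2\delta}.$$

A good that belongs to $V$ in $n$ iterations has final weight $\beta^n$. Thus $n\le N$. ∎

Proof. [of Theorem 3.1] Clearly $|\tilde\pi|=1$. By Lemma 3.3, each good has $x^j(\pi^r)\le\lambda$ in at least $T-N$ iterations. Lemma 2.2 and the choice of $T$ give

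$$x^j(\tilde\pi)\le\frac{(1+\delta)\lambda T}{T-N}\le D.$$

The number of calls is $k_0+T$. The bound follows from $k_0\le\delta\ln m/\Lambda$, $\ln\beta=\Lambda-5\ln\Lambda$, and $(1+\delta)\lambda/D=1/D+O(\delta)$. ∎

## 4 Lower Bounds for Leontief Markets

In this section we show that Theorem 3.1 has the right order in $m$. An algorithm makes $k$ calls $\pi^1,\dots,\pi^k$. We write $K=k+1$ and denote its output by $\pi^K$. All these vectors sum to one.

Hidden layers of decreasing size are a familiar way to bound adaptivity, for example in submodular maximization [2] and streaming set cover [3]. The difficulty here is that Leontief demand is analytic, so exact answers at low prices can reveal its behavior at high prices. We prevent this by rational interpolation, combined with a Gaussian orthogonalization argument of the kind used in [13]. The deterministic bound uses a resisting oracle [12] that chooses directions orthogonal to past calls, as in [11].

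**Theorem 4.1** *If $k\ge1$ and $m\ge(10^7K^{10}D)^K$, no randomized algorithm finds a $D$-equilibrium of every Leontief market with $k$ calls.*

**Theorem 4.2** *If $m>(8KD)^K$, no deterministic algorithm finds a $D$-equilibrium of every Leontief market of $K$ agents with $k$ calls.*

Treating the cases $K\le\ln m$ and $K>\ln m$ separately, we see that a successful algorithm has

$$K\ge\frac{\ln m}{10\Lambda+17}\ \text{ (randomized)},\qquad K\ge\frac{\ln m}{\Lambda+3}\ \text{ (deterministic)}.$$

The second bound matches even the leading constant of Theorem 3.1 as $D\to\infty$. For fixed $k\ge1$, Theorem 4.1 and Lemma 3.2 show that the best attainable $D$ is $\Theta(m^{1/(k+1)})$.

We first describe the markets for Theorem 4.1. Each good $j$ receives a finite list of *atoms* $(\omega,\tau)$, with weight $\omega>0$ and scale $\tau>0$. Define

$$f_j(p)=\sum_{(\omega,\tau)}\frac{\omega\tau}{\tau+p}.$$

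For each atom of good $j$, create a Leontief agent with budget $\omega\tau$ and bundle $\tau\mathbf1+e_j$. Call the lists *feasible* if these budgets total at most one. In that case, give any remaining money to an agent with bundle $\mathbf1$. For $|\pi|=1$,

$$x^j(\pi)=f_j(\pi_j)+\kappa,\tag{3}$$

where $\kappa\ge0$ is the same for all goods. Since budgets are exhausted, $\kappa=1-\sum_l\pi_lf_l(\pi_l)$. We may therefore answer a call with the numbers $f_j(\pi_j)$. We extend the algorithm arbitrarily so that it also runs on infeasible lists.

Set

$$B=1000K^8,\qquad R=10^6K^{10}D,\qquad\theta_t=R^{t-K-1}\quad(1\le t\le K+1).$$

A random list of *type $K$* consists of the atom $(3D,\theta_K)$ and the atoms

$$(\omega_{t,i},\ K^3\theta_t/i^2),\qquad t\in[k],\ i\in[K].$$

The $\omega_{t,i}$ are independent Gaussians with mean $D/K^2$ and standard deviation $\sigma=D/(2K^3)$, conditioned to lie in $(0,2D/K^2)$. The total weight is at most $5D$.

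A list of *type $t$*, for $t\in[k]$, is drawn in the same way, and then every scale $\tau$ is replaced by $\min(\tau,B\theta_t)$. For each $t\in[K]$, a list of type $t$ uses at most $5DB\theta_t$ money.

The next two lemmas show that types $t$ and $K$ are hard to tell apart at prices up to $\theta_t$.

**Lemma 4.3** *Let $\theta>0$, and define $\phi(p)\in\mathbb R^K$ by $\phi_i(p)=1/(1+pi^2/(K^3\theta))$. Given at most $K$ points $p_r\in(0,\theta]$ and scales $\tau,\tau'\ge B\theta$, there is a vector $v$ with $\|v\|_\infty\le11K^3/B$ such that, for every $r$,*

$$\frac{\tau}{\tau+p_r}-\frac{\tau'}{\tau'+p_r}=v\cdot\phi(p_r).$$

Proof. By scaling, assume $\theta=1$. Let $L_1,\dots,L_K$ be the Lagrange polynomials for the nodes $z_i=i^2/K^3$, and let $Q(z)=\prod_r(1+p_rz)$. The polynomial $Q(z)/(1+p_rz)$ has degree less than $K$. Interpolating it gives

$$\frac1{1+p_rz}=\sum_iv_i(z)\phi_i(p_r),\qquad v_i(z)=\frac{Q(z_i)L_i(z)}{Q(z)}.$$

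We have $Q(z_i)\le(1+1/K)^K\le e$ and

$$|L_i(0)|=\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.$$

Hence $|v_i(0)|\le2e$. For $0\le z\le1/B$,

$$1\ge\frac{v_i(z)}{v_i(0)}=\frac{\prod_{l\ne i}(1-z/z_l)}{Q(z)}\ge1-z\Big(K^3\sum_ll^{-2}+K\Big)\ge1-\frac{2K^3}{B},$$

where we used $K\ge2$. So $v=v(1/\tau)-v(1/\tau')$ has $\|v\|_\infty\le4eK^3/B\le 11K^3/B$. ∎

**Lemma 4.4** *Let $t\in[k]$. Suppose a procedure evaluates the function $f$ of a random list at no more than $k$ adaptively chosen points of $(0,\theta_t]$. The distributions of its transcript for types $t$ and $K$ are within total variation distance $1/(10K)$.*

Proof. Fix the procedure's coins and all weights except $\omega_{t,1},\dots,\omega_{t,K}$. Replace these $K$ weights by unconditioned Gaussians. This changes each of the two distributions by at most $2Ke^{-2K^2}\le1/(100K)$.

The scales of these $K$ atoms are below $B\theta_t$, so they are the same in both types. Take $\phi$ from Lemma 4.3 with $\theta=\theta_t$. The functions of types $t$ and $K$ are then

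$$h(p)+g\cdot\phi(p)\qquad\text{and}\qquad h(p)+g\cdot\phi(p)+\Delta(p).$$

Here $g\sim N(0,\sigma^2I)$, the function $h$ is fixed, and $\Delta$ is the fixed difference caused by truncating the scales. Apply Lemma 4.3 to each truncated atom and sum with its weight. For any sequence of evaluation points $p_r$, this gives a vector $v$ with

$$\Delta(p_r)=v\cdot\phi(p_r)\ \text{ for all } r,\qquad\|v\|_2\le M:=55DK^{7/2}/B.$$

We may assume that the points are distinct. The vectors $\phi(p_r)$ are then independent, being rows of a scaled Cauchy matrix. Let $\psi_r=\sum_{l\le r}\alpha_{rl}\phi(p_l)$ be their Gram–Schmidt orthonormalization. The vector $\psi_r$ and its coefficients are determined by the first $r-1$ observations.

Given those observations, the next one is equivalent to $\sum_{l\le r}\alpha_{rl}(f(p_l)-h(p_l))$. This equals $g\cdot\psi_r$ for type $t$ and $g\cdot\psi_r+d_r$ for type $K$, where $d_r=\sum_{l\le r}\alpha_{rl}\Delta(p_l)$. For either type, the past has exposed $g$ only in directions orthogonal to $\psi_r$. So $g\cdot\psi_r$ is conditionally $N(0,\sigma^2)$.

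On every transcript $d_r=v\cdot\psi_r$, and hence $\sum_rd_r^2\le M^2$. By the chain rule, the Kullback–Leibler divergence between the two distributions is at most $M^2/(2\sigma^2)$. Pinsker's inequality bounds their distance by

$$\frac M{2\sigma}=\frac{55K^{13/2}}B\le\frac{4}{100K}.$$

Adding the two conditioning errors proves the lemma. ∎

Proof. [of Theorem 4.1] The hypothesis gives $m\ge10KR^K$. Independently for each good, choose type $t\in[K]$ with probability

$$\rho_t=\frac{10K}{m\theta_{t+1}},$$

and draw its list. These probabilities sum to at most $2/R$. With the remaining probability, the list is empty. The expected money used is at most

$$\sum_tm\rho_t\cdot5DB\theta_t=\frac{50K^2DB}R=\frac1{20}.$$

So the lists are feasible with probability at least $19/20$. Let $S$ be the event that they are feasible and the output is a $D$-equilibrium. A correct algorithm has $\Pr[S]\ge\frac23\cdot\frac{19}{20}>\frac35$.

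Say that good $j$ *escapes* if $\pi^s_j>\theta_s$ for some $s\in[K]$. Let $E_{j,s}$ be the event that $s$ is the first such index. Since $|\pi^s|=1$, at most $1/\theta_s$ of the events $E_{1,s},\dots,E_{m,s}$ occur together. The first call is independent of the lists, so

$$\frac1m\sum_j\Pr[E_{j,1}\mid j\text{ has type }K]\le\frac1{m\theta_1}\le\frac1{10K}.$$

For $t\in[k]$, the same count gives

$$\frac1m\sum_j\Pr[E_{j,t+1}\mid j\text{ has type }t]\le\frac1{m\rho_t\theta_{t+1}}=\frac1{10K}.$$

The algorithm's coins and the other lists are independent of good $j$. Once they are fixed, $E_{j,t+1}$ can be decided by at most $t$ adaptive evaluations of $f_j$ in $(0,\theta_t]$: simulate the algorithm until it announces $\pi^{t+1}$, stopping early if $j$ escapes. By Lemma 4.4, conditioning on type $K$ in place of type $t$ adds at most $1/(10K)$ to each probability. Summing over the $K$ indices,

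$$\frac1m\sum_j\Pr[j\text{ escapes}\mid j\text{ has type }K]\le\frac15.$$

The number of goods of type $K$ is binomial with mean $10K$. By Chebyshev's inequality, it is below $5K$ with probability at most $2/(5K)\le1/5$. The expected number of these goods that escape is at most $2K$. So at least $5K$ of them escape with probability at most $2/5$.

On $S$, every good of type $K$ escapes, because $\pi^K_j\le\theta_K$ and (3) would give $x^j(\pi^K)\ge3D/2$. Thus $\Pr[S]\le3/5$, a contradiction. ∎

Proof. [of Theorem 4.2] Let $\gamma=1/(KD+1)\le1/2$ and $g_t=\sum_{u=t}^K\gamma^u$, with $g_{K+1}=0$. Start with $s^0=\mathbf1$. When $\pi^t$ is announced, the adversary chooses $s^t$ in the polytope

$$0\le s^t\le s^{t-1},\qquad\pi^r\cdot s^t=\frac{g_t}{g_{t-1}}\,\pi^r\cdot s^{t-1}\quad(r\le t).\tag{4}$$

Write $I_t=\{j:s^t_j=1\}$. The adversary takes a vertex that maximizes $\sum_{j\in I_{t-1}}s^t_j$. The point $(g_t/g_{t-1})s^{t-1}$ is feasible, and a vertex has at most $t$ coordinates strictly between their bounds. Hence $|I_t|\ge(g_t/g_{t-1})|I_{t-1}|-t$. Each ratio is at most $1/2$, so

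$$|I_K|\ge m\frac{g_K}{g_0}-2K\ge\frac{m\gamma^K}2-2K>0.$$

The last step uses $m>(8KD)^K\ge4K\gamma^{-K}$.

Put $s^{K+1}=0$ and $\ell^u=s^u-s^{u+1}$. Agent $u\in[K]$ has bundle and budget

$$a^u=\mathbf1-\ell^{u-1}+\ell^u/\gamma\ge0,\qquad c_u=c\,g_u/\gamma^u,$$

where $c$ makes the budgets sum to one. Then $c\ge(1-\gamma)/K$. Also $c_u-\gamma c_{u+1}=c$, with $c_{K+1}=0$.

We check that $x(\pi^r)$ is determined as soon as $s^r$ has been chosen. The bundles of the agents $u<r$ are already known. For $u\ge r$, condition (4) gives $\pi^r\cdot\ell^u=\gamma\,\pi^r\cdot\ell^{u-1}$, whatever the later choices are. So $\pi^r\cdot a^u=1$, and these agents together demand

$$\sum_{u\ge r}c_ua^u=\Big(\sum_{u\ge r}c_u\Big)\mathbf1-c_r\ell^{r-1}+\frac c\gamma s^r.$$

This depends only on $s^{r-1}$ and $s^r$. The adversary can therefore answer every call consistently with the final market. For $r=K$ and $j\in I_K$, the formula gives

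$$x^j(\pi^K)\ge c+\frac c\gamma>\frac{1-\gamma}{\gamma K}=D.\qquad∎$$

## 5 Markets without Homogeneity

In this section we assume only monotonicity and convexity. The factor $m$ in the bound of [9] can still be removed if calls need not be normalized, but the further saving of $\log\log m$ is impossible. The hard instances use two freedoms of the model in [9]: ties may be broken by any fixed rule, and money may be left unspent.

**Theorem 5.1** *Consider all markets that satisfy monotonicity and convexity.*

*(a) For $0<\epsilon\le1$, a deterministic algorithm finds a $(1+\epsilon)$-equilibrium with $O(\epsilon^{-2}\log m)$ calls, made at prices that sum to $1-\Theta(\epsilon)$.*

*(b) If $K=k+1$ and $m\ge3(64D)^{3K}$, no randomized algorithm finds a $D$-equilibrium with $k$ calls at arbitrary positive prices.*

Proof. (a) Choose $\eta=\Theta(\epsilon)$ such that $1/\eta\ge3$ is an integer, and let $T=\eta^{-2}\lceil\ln m\rceil$. Start with $w=\mathbf1$. In round $r\in[T]$, post $\pi^r=(1-\eta)w/|w|$ and multiply each $w_j$ by $1+\eta x^j(\pi^r)$. Output $\tilde\pi=\sum_r\pi^r/((1-\eta)T)$. This is the update of [9] without the division by the largest demand.

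Each round multiplies $|w|$ by at most $1+\eta/(1-\eta)$. With $A=\eta+1/(1-\eta)\le2$, it follows that

$$\sum_r\ln(1+\eta x^j(\pi^r))\le\ln m+\frac{\eta T}{1-\eta}\le\eta TA.$$

Fix $j$ and discard the $\eta T$ rounds in which its demand is largest. Let $H$ be the smallest discarded demand and $W$ the sum of the retained demands. Since $\ln(1+y)\ge y/(1+y/2)$ for $y\ge0$,

$$W/T+\eta H\le A(1+\eta H/2).$$

Thus $W\le AT$. The average of the retained price vectors is at most $\tilde\pi$ in every coordinate. Lemma 2.1 and convexity give $x^j(\tilde\pi)\le A/(1-\eta)=1+O(\eta)$.

(b) Let $\gamma=1/(4D)$ and $\rho=\gamma/16$. Give the goods independent integer *depths* $h_j\ge0$ with $\Pr[h_j\ge u]=\rho^u$. For prices $\pi$, let $p_u$ be the total price of the goods of depth $u$. Define

$$P_u=\sum_{t\ge u}p_t,\qquad q_u=\sum_{t<u}\gamma^{u-t}p_t,\qquad Z_u=P_u+\sum_{t<u}\min(p_t,q_t),$$

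$$x^j(\pi)=(2D-2D^2Z_{h_j})_+.$$

Each $Z_u$ is concave in $\pi$, so $x^j$ is convex. Also,

$$\pi\cdot x(\pi)\le\sum_up_u(2D-2D^2P_u)_+\le\int_0^\infty(2D-2D^2z)_+\,dz=1.$$

Hence $x$ is the demand of one agent with constant utility and a suitable tie-breaking rule.

Fix the algorithm's coins, and again let $\pi^K$ be its output. Put $t_0=0$. At $\pi^r$, let $t_r-1$ be the smallest maximizer of $\gamma^{-u}p_u$ over $u\ge t_{r-1}$, and let $n_r=t_r-t_{r-1}-1$. For every $u\ge t_r$ we have $p_u\le q_u$, and therefore

$$Z_u=\sum_t\min(p_t,q_t)\le\frac{\gamma|\pi^r|}{1-\gamma}\le\frac{|\pi^r|}{3D}.\tag{5}$$

This value is the same for all $u\ge t_r$. So the answer at $\pi^r$ does not change if all depths are capped at $t_r$. Moreover, if $n_r\ge1$, summing a geometric series gives

$$p_{t_r-1}\ge\gamma^{n_r}P_{t_{r-1}}/2>0.\tag{6}$$

Now fix a candidate sequence $(n_1,\dots,n_K)$, and with it the numbers $t_r$. Consider the run whose $r$th answer uses depths capped at $t_r$. If the true run produces this sequence, the two runs coincide.

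In the capped run, $\pi^r$ depends only on the depths capped at $t_{r-1}$. Given these, the expectation of $p_{t_r-1}$ is at most $\rho^{n_r}P_{t_{r-1}}$. For $n_r\ge1$, Markov's inequality bounds the conditional probability of (6) by $2\cdot16^{-n_r}\le8^{-n_r}$. Event (6) is determined by the depths capped at $t_r$, so these bounds multiply. The candidate sequence thus occurs with probability at most $8^{-\sum_rn_r}$.

It follows that $\mathbb E[4^{\sum_rn_r}]\le2^K$. Hence $t_K=K+\sum_rn_r<3K$ with probability at least $7/8$. With probability at least $1-e^{-3}$, some good has depth at least $3K$. When both events occur and $|\pi^K|=1$, inequality (5) gives that good a demand of at least $4D/3$. So the algorithm fails with probability greater than $1/3$ for every setting of its coins. Averaging over the coins proves (b). ∎

## 6 Examples

We close by applying the results to standard utility functions, for fixed $\epsilon$.

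- **Leontief utilities.** By Theorems 3.1 and 4.1, the number of calls is $\Theta(\log m/\log\log m)$, with or without randomization.

- **Cobb-Douglas utilities.** Aggregate demand has the form $x^j=\alpha_j/\pi_j$. One call reveals $\alpha$, so one call suffices.

- **Complementary CES utilities.** An agent with budget $c$ demands $c\,\alpha_j\pi_j^{r-1}/\sum_l\alpha_l\pi_l^r$ of good $j$, for some $r\in(0,1)$. This function is zero or log-convex, and hence convex. Theorem 3.1 therefore covers every mixture of these three families, and its order is optimal for the class of such mixtures.

We have not determined the optimal joint dependence on $m$ and $\epsilon$ as $\epsilon\to0$, or the leading constant for randomized algorithms.
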